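\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\bf E}}

\begin{document}

\title{Crystalline Colorings of Coupled Random Graphs\\ and Their Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
Spatial coupling is expected to leave the static threshold of a constraint satisfaction problem in place and to push the algorithmic threshold up to it. We ask whether this depends on the shape of the coupling window, for the $Q$-coloring of a chain of Erd\H{o}s-R\'enyi graphs. Our results are for large $Q$ and for windows that are nonincreasing in the distance and have height $O(1/w)$. They are uniform in the width $w$. For the flat window of Hassani, Macris and Urbanke the colorings crystallize and the static threshold moves. We determine it up to $o(Q)$: for $w\gg\ln Q$ it equals $4Q(\ln Q-\ln\ln Q-1+o(1))$, asymptotically twice that of the individual system. For every window in our class we then find, to leading order, the static threshold and the threshold of algorithms that are stable under resampling of the edges. The latter is attained by a greedy sweep and depends only on the central value of the window. As a window of fixed shape widens, the two thresholds merge to leading order if and only if the shape is positive definite. For the flat window they stay a factor of two apart at every width.
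\end{abstract}

\section{Introduction}

When low-density parity-check codes are coupled into a long chain, the threshold of optimal decoding stays where it was and the threshold of belief propagation climbs up to it \cite{KRU}. Hassani, Macris and Urbanke \cite{HMU} proposed that this \emph{threshold saturation} is a general property of chains of mean field models. Their last example is the $Q$-coloring of a chain of Erd\H{o}s-R\'enyi graphs of mean degree $c$. Its window is \emph{flat}: all pairs of vertices at most $w$ positions apart are joined with the same probability. On the basis of survey propagation they report that the static and message passing thresholds of this chain both approach the colorability threshold $c_s$ of the individual system.

Four thresholds will concern us. For the individual system $c_s\sim2Q\ln Q$ as $Q\to\infty$ \cite{AN}. Greedy coloring stops at $c_{\rm alg}\sim Q\ln Q$, and so do local algorithms \cite{RV}. For the chain with window $\kappa$ we write $c_s^\kappa$ and $c_{\rm alg}^\kappa$, where the second refers to stable algorithms, a class that contains message passing with a bounded number of iterations. In a sequel \cite{HMU2} the same authors proved that coupling preserves the ground state energy of the coloring problem. They also remarked that this could fail in other models if crystals formed. The ensemble of \cite{HMU2} is, however, not that of \cite{HMU}. Its edges are constraint nodes that choose two endpoints independently, which makes the window \emph{triangular}.

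In this paper we ask whether the shape of the window matters. For large $Q$ we find
\begin{equation}\label{summary}
c_{\rm alg}^\kappa\sim\frac{2Q\ln Q}{1+\kappa(0)},\qquad
c_s^\kappa\sim\frac{2Q\ln Q}{\gamma(\kappa)},
\end{equation}
uniformly over nonincreasing windows of height $O(1/w)$. Here $\gamma(\kappa)$ is the ground state energy of a lattice gas, and it equals one exactly when $\kappa$ is positive definite. Thus for wide windows the algorithmic threshold does reach $c_s$ to leading order, whatever the shape. But when the shape is not positive definite the static threshold moves beyond $c_s$, and a hard phase survives. The flat window is the worst case. Near its static threshold every color condenses into narrow bands, and $c_s^\kappa/c_{\rm alg}^\kappa\to2$ for all $w$, just as without coupling. For this window we compute $c_s^\kappa$ up to $o(Q)$.

The closest results on the static side give the leading order of the chromatic number of block models, for constant edge probabilities \cite{MPST} and for probabilities above $N^{-1/4+\epsilon}$ \cite{IK}. The second formula in (\ref{summary}) is what they would suggest. They do not cover bounded degrees, let alone the usual regime of spatial coupling, in which $w\to\infty$ at fixed $Q$ and the degree between two given positions tends to zero. On the algorithmic side, a gain from coupling was proved for unit clause propagation on $K$-SAT \cite{AHMU}. Sharp barriers for independent sets are known for the individual system \cite{RV,Wein,HS} and for bipartite graphs \cite{PW}. We know of no earlier sharp barrier for a class of algorithms on a coupled ensemble. Our main new tool is Lemma \ref{core}, which says in effect that no way of filling the chain beats a sweep from left to right.

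After stating the results we treat the flat window, where the crystal can be written down. We then turn to general windows, and finally to algorithms.

\section{Chains of Erd\H{o}s-R\'enyi Graphs}

\subsection{The Ensemble and Its Thresholds}

A \emph{window} of width $w\geq0$ is an even probability distribution $\kappa$ on $\{-w,\dots,w\}$ that is nonincreasing in $|j|$. We extend it by zero and put
$$
W=w+1,\qquad \lambda=\ln Q,\qquad \kappa_+=\sum_{j\geq0}\kappa(j)=\frac{1+\kappa(0)}{2}.
$$
For $M\geq1$ the window is \emph{$M$-bounded} if $\kappa(0)\leq M/W$. Let $B_w(j)={\bf 1}\{|j|\leq w\}$ and $\Lambda_w(j)=(1-|j|/W)_+$. The flat window $B_w/(2w+1)$ and the triangular window $\Lambda_w/W$ are both $1$-bounded.

The chain $G$ has $N$ vertices at each of $n$ consecutive positions. Distinct vertices $u,v$ at positions $z_u,z_v$ are joined independently with probability
$$
p_{uv}=c\,\kappa(z_u-z_v)/N .
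$$
The flat window with $n=2L+1$ gives the ensemble of \cite{HMU},\footnote{The range is printed there once as $2w$, but the normalization and the accompanying description require $w$. The literal reading only doubles the width and rescales $c$.} and $w=0$ gives copies of the individual system. ``With high probability'' (whp) refers to $N\to\infty$ with everything else fixed. The static threshold $c_s^\kappa$ is the supremum of those $c$ for which, for every $n$, the chain is whp $Q$-colorable.

An algorithm $\mathcal A$ receives $G$, the positions and an independent random seed $\omega$. It gives each vertex a color or leaves it blank. Let $G^t$ be obtained from $G$ by resampling each pair independently with probability $t$, and let $d_H$ be the Hamming distance. We call $\mathcal A$ \emph{stable} if
$$
\lim_{t\to0}\ \limsup_{N\to\infty}\ \frac1N\,\E\, d_H\bigl(\mathcal A(G,\omega),\mathcal A(G^t,\omega)\bigr)=0 .
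$$
A ball of fixed radius is affected by the resampling with probability $O(t)$. Hence any message passing rule is stable if its number of iterations is bounded in $N$. That number may depend arbitrarily on $Q,c,w$ and $n$. The threshold $c_{\rm alg}^\kappa$ is the supremum of those $c$ for which, for every $n$, some stable algorithm whp finds a proper $Q$-coloring.

We use the following theorem of Achlioptas and Naor \cite{AN}: if $q$ is an integer and $D<2q\ln q$, then an Erd\H{o}s-R\'enyi graph of mean degree $D$ is whp $(q+1)$-colorable.

\subsection{A Lattice Gas Analogy}

For a vector $x\geq0$ write $|x|=\sum_zx(z)$, $H(x)=-\sum_zx(z)\ln x(z)$ and $(\kappa x)(z)=\sum_y\kappa(z-y)x(y)$. Given a coloring, let $\rho_i(z)$ be the fraction of vertices at $z$ that have color $i$. There are at most $\exp(N\sum_iH(\rho_i))$ colorings with given profiles. Each is proper with probability at most $\exp(-\frac{cN}2\sum_i\langle\rho_i,\kappa\rho_i\rangle+o(N))$, and the number of profiles is polynomial in $N$. Hence, for every $\delta>0$, whp all proper colorings satisfy
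\begin{equation}\label{first}
\Sigma:=\sum_{i=1}^Q\Bigl(H(\rho_i)-\frac c2\langle\rho_i,\kappa\rho_i\rangle\Bigr)\geq-\delta .
\end{equation}
Each color thus behaves as a gas with the repulsive Kac potential $\kappa$. Its ground state energy is
$$
\gamma=\gamma(\kappa)=\lim_{n\to\infty}n\,\min_x\,\langle x,\kappa x\rangle ,
$$
where $x$ runs over probability vectors on $n$ consecutive positions. It is classical that such gases form patterns when $\hat\kappa(\theta)=\sum_j\kappa(j)\cos j\theta$ takes negative values \cite{GP,Suto}. We need the following elementary version.

\begin{lemma}\label{gas}
(a) The limit exists. On $n$ consecutive positions, every $x\geq0$ satisfies $\langle x,\kappa x\rangle\geq\gamma|x|^2/(n+w)$, and some probability vector satisfies $\langle x,\kappa x\rangle\leq\gamma/n$.

(b) We have $\frac12<\kappa_+\leq\gamma\leq1$, and $\gamma\leq1+\hat\kappa(\theta)/2$ for $0<\theta<\pi$. Moreover $\gamma=1$ if and only if $\hat\kappa\geq0$. For the flat window $\gamma=\kappa_+=\frac{w+1}{2w+1}$.
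\end{lemma}

\begin{IEEEproof}
The reciprocal of the minimum is $g(n)=\max_{x\geq0}(2|x|-\langle x,\kappa x\rangle)$. Dropping interactions shows that $g$ is subadditive, so $g(n)/n$ tends to its infimum. Separating copies of a maximizer by $w$ empty positions gives $g(k(n+w))\geq kg(n)$. This proves (a).

Let $\psi$ be even, supported on $[-w,w]$, with $\hat\psi\geq0$. Parseval's identity on a ring of $n+w$ positions gives
\begin{equation}\label{parseval}
\langle x,\psi x\rangle\geq\hat\psi(0)\,|x|^2/(n+w).
\end{equation}
So $\hat\kappa\geq0$ implies $\gamma\geq1$. In general $\kappa=\sum_{r\geq0}(\kappa(r)-\kappa(r+1))B_r$, and $B_r\geq\Lambda_r$. Since $\hat\Lambda_r\geq0$ and $\hat\Lambda_r(0)=r+1$, we get $\gamma\geq\sum_r(\kappa(r)-\kappa(r+1))(r+1)=\kappa_+$. The upper bounds come from the test vectors $1$, $1+\cos\theta z$ and, for the flat window, the indicator of $W\mathbb Z$.
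\end{IEEEproof}

\subsection{Large $Q$-Limit}

\begin{theorem}\label{flat}
For the flat window, as $Q\to\infty$ and uniformly in $w\geq0$,
$$
c_s^\kappa=2Q\max_{\ell\in\{1,\dots,w+1\}}\ \frac{2w+1}{w+\ell}\,\ln\frac{\ell Q}{w+\ell}\ +\ o(Q).
$$
\end{theorem}

The integer $\ell$ is the width of a band and $w+\ell$ is the period of the crystal. For fixed $w$ and large $Q$ the maximum is at $\ell=1$. If instead $w/\lambda\to\infty$, put $\beta=\ell/(w+\ell)$. The expression to be maximized is then $2(1-\beta)(\lambda+\ln\beta)+o(1)$, which is largest near $\beta=1/\lambda$. This gives
$$
c_s^\kappa=4Q\bigl(\ln Q-\ln\ln Q-1+o(1)\bigr).
$$

\begin{theorem}\label{static}
Fix $M$. As $Q\to\infty$, uniformly over $M$-bounded windows, $c_s^\kappa=(1+o(1))\,2Q\ln Q/\gamma(\kappa)$.
\end{theorem}

\begin{theorem}\label{alg}
Fix $M$ and $\epsilon\in(0,1)$. The following hold for all $Q\geq Q_0(\epsilon,M)$ and all $M$-bounded windows.

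(a) If $c\leq(1-\epsilon)Q\ln Q/\kappa_+$, then for every $n$ a stable linear time algorithm whp finds a proper $Q$-coloring.

(b) If $c\geq(1+\epsilon)Q\ln Q/\kappa_+$ and $n\geq\lceil16/\epsilon\rceil W$, then every stable algorithm whp fails to find a proper $Q$-coloring, even if it may leave a fraction $\epsilon/10$ of the vertices blank.
\end{theorem}

Thus $c_s^\kappa/c_{\rm alg}^\kappa=2\kappa_+/\gamma+o(1)$. By Lemma \ref{gas}, $2\kappa_+/\gamma$ lies between $1+\kappa(0)$ and $2$. The lower value is taken exactly by positive definite windows, and the upper value is taken by the flat window of any width.

\begin{corollary}
Let $\varphi:\mathbb R\to[0,\infty)$ be even, nonincreasing on $[0,\infty)$ and zero outside $(-1,1)$, with $\int\varphi>0$. Let $\kappa(j)\propto\varphi(j/W)$, and let $Q,w\to\infty$ at any relative rate. Then $c_{\rm alg}^\kappa/c_s\to1$, whereas $c_{\rm alg}^\kappa/c_s^\kappa\to1$ if and only if the Fourier transform $\hat\varphi$ is nonnegative.
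\end{corollary}

\begin{IEEEproof}
These windows are $M$-bounded with $M=\varphi(0)/\int_0^1\varphi$, so $\kappa_+\to\frac12$. If $\hat\varphi(\xi)<0$, then $\hat\kappa(\xi/W)\to\hat\varphi(\xi)/\hat\varphi(0)<0$, and $\gamma$ stays away from one. If $\hat\varphi\geq0$, then $\hat\varphi$ is integrable because $\varphi$ is bounded. So $\varphi$ agrees almost everywhere with a continuous positive definite function. By monotonicity they agree except possibly at the origin, where $\varphi$ can only be larger. Hence $\hat\kappa\geq0$ and $\gamma=1$.
\end{IEEEproof}

\section{Static Threshold for the Flat Window}

In this section $d=c/(2w+1)$ and $B=B_w$. Any $\ell\leq W$ consecutive positions induce an Erd\H{o}s-R\'enyi graph of mean degree $\ell d$.

\subsection{Periodic Colorings}

The mechanism is already visible for $w=1$ and $Q=20$. Give ten colors to the even positions and ten to the odd ones. Only edges within a position now matter, so by \cite{AN} the chain is colorable for $c<54\ln9\approx118.6$. By the first moment bound the individual system is not colorable for $c>2\ln20/\ln\frac{20}{19}\approx116.8$.

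\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{flat}]
Fix $\epsilon>0$ and take $Q$ large. Let $\ell$ maximize $f(\ell)=\frac1{w+\ell}\ln\frac{\ell Q}{w+\ell}$ and put $\beta=\ell/(w+\ell)$. We have
$$
\ln(\beta Q)\geq Wf(\lceil W/\lambda\rceil)\geq\frac{\lambda-\ln2\lambda}{1+1/\lambda}\geq\lambda-2\ln\lambda ,
$$
so $\beta\geq\lambda^{-2}$. If $\ell\geq2$, then $f(\ell)\geq f(\ell-1)$ gives $(w+\ell-1)\ln(\beta Q)\geq(w+\ell)(\ln(\beta Q)-2/\ell)$. Hence $\ln(\beta Q)\leq2/\beta$, and $\beta\leq3/\lambda$ in this case.

Cut the chain into periods of length $w+\ell$. Cut each period in the same way into blocks of length $\ell$ and a remainder of length $r<\ell$. Copies of a block in different periods are more than $w$ apart, so they can share a palette. Different blocks of a period get disjoint palettes. Put
$$
q=\beta Q(1-\epsilon/\lambda),\qquad q'=(r/\ell+\lambda^{-1/2})\,q,\qquad d=2q\ln q/\ell .
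$$
By \cite{AN} a full block whp needs at most $q+2$ colors. Since $\ln q'\geq\ln q-\frac12\ln\lambda$ and $\ln q\sim\lambda$, we have $2q'\ln q'\geq rd$. So the remainder, which exists only if $\ell\geq2$, needs at most $q'+2$ colors. The total is at most
$$
Q-\epsilon Q/\lambda+3Q\lambda^{-3/2}+2\lambda^2+2\leq Q .
$$
Finally $d\geq\frac{2Q}{w+\ell}(\ln(\beta Q)-2\epsilon)$, so $c_s^\kappa\geq2Q(2w+1)f(\ell)-8\epsilon Q$.
\end{IEEEproof}

\subsection{Optimality of the Crystal}

We first show that near the threshold every coloring is made of narrow bands. Let $c^*=2\frac{2w+1}{w+1}Q\ln Q$. By Theorem \ref{flat}, $c_s^\kappa\sim c^*$.

\begin{proposition}
For the flat window and any $Q\geq2$, $c>0$, $n$ and $\delta>0$, whp every proper coloring satisfies
$$
\frac{\sum_i\sum_{|z-y|\leq w}\frac{|z-y|}{W}\rho_i(z)\rho_i(y)}{\sum_i\sum_{|z-y|\leq w}\rho_i(z)\rho_i(y)}
\leq1-\frac n{n+w}\,\frac c{c^*}+\delta .
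$$
\end{proposition}

\begin{IEEEproof}
The left side is $1-\sum_i\langle\rho_i,\Lambda_w\rho_i\rangle/\sum_i\langle\rho_i,B\rho_i\rangle$. By (\ref{parseval}) and $\sum_i|\rho_i|=n$, the first sum is at least $Wn^2/((n+w)Q)$. By (\ref{first}) and $\sum_iH(\rho_i)\leq n\lambda$, the second is at most $2n\lambda/d$, up to an arbitrarily small error.
\end{IEEEproof}

For constant profiles on a long chain the left side would be close to $w/(2w+1)$. To obtain the precision $o(Q)$ we must also account for the entropy of the bands.

\begin{lemma}\label{free}
There is $\theta=\theta(\lambda)$, tending to $0$ as $\lambda\to\infty$, such that for large $\lambda$, all $w,n$ and all $x\geq0$ on $n$ consecutive positions,
$$
F(x):=-\sum_zx(z)\ln\bigl(Wx(z)\bigr)+\lambda\bigl(2|x|-\langle x,Bx\rangle\bigr)
\leq(n+2w)\max_\ell\frac{\lambda+\ln(\ell/W)+\theta}{w+\ell}.
$$
The maximum is over integers $\ell\in[W/\lambda^2,W]$.
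\end{lemma}

\begin{IEEEproof}
Since $\langle x,Bx\rangle\geq\sum_zx(z)^2$, the function $F$ has a maximizer $x$. Its entries are positive and satisfy $Wx(z)=\exp(2\lambda(1-(Bx)(z))-1)$. Put $\delta=\ln\lambda/\lambda$. Wherever $Bx>1+\delta$ we have $Wx<\lambda^{-2}$. Setting these entries to zero lowers $F$ by at most $4n/(W\lambda)$, which can be absorbed in $\theta$. We may therefore assume that $x\neq0$ and
\begin{equation}\label{field}
Bx\leq1+\delta\quad\text{on the support of }x .
\end{equation}

Let $a_1$ be the first point of the support, let $J_j=\{a_j,\dots,a_j+w\}$, and let $a_{j+1}$ be the first point of the support after $J_j$. This produces intervals $J_1,\dots,J_k$ that cover the support. Let $m_j$ be the mass of $J_j$ and $\Delta_j=|1-m_j|$. As $\langle x,Bx\rangle\geq\sum_jm_j^2$, the second term of $F$ is at most $\sum_j(\lambda-\lambda\Delta_j^2)$.

Put $g_j=a_{j+1}-a_j-w\geq1$ for $j<k$, and $g_k=W$. Let $\ell_j$ be the integer in $[W/\lambda^2,W]$ closest to $g_j$. Then $\ell_j\leq g_j+W/\lambda^2$, so
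\begin{equation}\label{length}
\sum_j(w+\ell_j)\leq(1+\lambda^{-2})\sum_j(w+g_j)\leq(1+\lambda^{-2})(n+2w).
\end{equation}
Let $t_j$ be the mass of $J_j$ beyond its first $\ell_j$ positions. If $\ell_j=W$, then $t_j=0$. Otherwise $j<k$ and $\ell_j\geq g_j$, so this mass lies within distance $w$ of $a_{j+1}$. Then (\ref{field}) at $a_{j+1}$ gives $t_j+m_{j+1}\leq1+\delta$, and hence $t_j\leq\delta+\Delta_{j+1}$.

By concavity, the contribution of $J_j$ to the first term of $F$ is at most
$$
(m_j-t_j)\ln\frac{\ell_j}{W(m_j-t_j)}-t_j\ln t_j
\leq\ln\frac{\ell_j}W+(1+2\ln\lambda)(\Delta_j+t_j)+\sqrt{t_j}.
$$
We used $-s\ln s\leq\min(1-s,\sqrt s)$ and $|\ln(\ell_j/W)|\leq2\ln\lambda$. Charging the terms in $t_j$ to the index $j+1$ gives $F(x)\leq\sum_j(\lambda+\ln(\ell_j/W)+\theta')$, where
$$
\theta'=\sup_{\Delta\geq0}\Bigl(-\lambda\Delta^2+(1+2\ln\lambda)(2\Delta+\delta)+\sqrt{\Delta+\delta}\Bigr)\to0 .
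$$
Together with (\ref{length}) this proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{flat}]
Let $\ell$ attain the maximum in Lemma \ref{free}, and put $A=\ln\frac{w+\ell}\ell=O(\ln\lambda)$. Fix $\epsilon>0$ and take
$$
d=\frac{2Q}{w+\ell}(\lambda-A+\epsilon),\qquad u=\frac{2\lambda}d,\qquad \tau=\frac{Qu}{w+\ell}=\frac\lambda{\lambda-A+\epsilon}.
$$
Since $\sum_i|\rho_i|=n$, every coloring has
$$
\Sigma=u\sum_iF(\rho_i/u)-n\bigl(2\lambda+\ln(u/W)\bigr),
\qquad \ln(u/W)=\ln\tau+A+\ln(\ell/W)-\lambda .
$$
Lemma \ref{free} bounds $\Sigma/n$ by a quantity whose limit as $n\to\infty$ is
$$
(\tau-1)\bigl(\lambda+\ln(\ell/W)\bigr)+\tau\theta-\ln\tau-A=-\epsilon+o(1),
$$
because $(\tau-1)\lambda=A-\epsilon+o(1)$. For large $Q$ and $n$, (\ref{first}) shows that whp there is no proper coloring. Colorability is monotone in $c$, so $c_s^\kappa\leq(2w+1)d\leq2Q(2w+1)f(\ell)+4\epsilon Q$.
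\end{IEEEproof}

\section{Static Threshold for General Windows}

By Lemma \ref{gas}(a), every coloring has $\Sigma\leq n\lambda-c\gamma n^2/(2Q(n+w))$. So (\ref{first}) gives $c_s^\kappa\leq2Q\lambda/\gamma$. For the converse we split the vertices into translates of a near ground state and give each translate its own palette.

\subsection{Coloring One Translate}

The next lemma combines the interpolation of \cite{BGT}, in the direction that needs no positive definiteness (compare \cite{HMU2}), with the repair step of \cite{SS}.

\begin{lemma}\label{degree}
Consider a fixed number of groups of vertices, of sizes $\beta_aN+O(1)$, with independent edges of probability $P_{ab}/N$ between groups $a$ and $b$. If $q$ is an integer and $D_a=\sum_bP_{ab}\beta_b<2q\ln q$ for all $a$, then the graph is whp $(q+4)$-colorable.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal E$ be the least number of monochromatic edges in a coloring with $q+1$ colors. Up to $o(N)$ edges in expectation, the graph is a multigraph that has, for each ordered pair $(a,b)$, a Poisson number of mean $N\beta_a\beta_bP_{ab}/2$ of edges with uniform endpoints in $a$ and $b$.

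Condition on all edges but one. Call two vertices equivalent if they have the same color in every optimal coloring for the other edges. The last edge raises $\mathcal E$ by one if its endpoints are equivalent, and otherwise leaves it unchanged. If the equivalence class $C$ occupies a fraction $f_a(C)$ of group $a$, an edge of type $(a,b)$ raises $\mathcal E$ with probability
$$
\sum_Cf_a(C)f_b(C)\leq\frac12\sum_Cf_a(C)^2+\frac12\sum_Cf_b(C)^2 .
$$
So $\E\,\mathcal E$ does not decrease if we change the type of this edge to $(a,a)$ or $(b,b)$ by a fair coin. Doing so for all edges leaves disjoint Erd\H{o}s-R\'enyi multigraphs of mean degrees $D_a$. By \cite{AN}, $\E\,\mathcal E=o(N)$.

Hence whp the graph is $(q+1)$-colorable after the removal of $o(N)$ vertices. The edge probabilities are $O(1/N)$, so a union bound gives $\delta>0$ such that whp every set of $s\leq\delta N$ vertices spans fewer than $3s/2$ edges. The removed vertices thus span a $2$-degenerate graph, and three more colors suffice.
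\end{IEEEproof}

\subsection{Choosing the Translates}

Uniformity in $w$ requires a number of translates that does not grow with $w$.

\begin{lemma}\label{split}
For $\epsilon\in(0,1)$ and every $M$-bounded window there are $P\leq P_0(\epsilon,M)$ functions $y^1,\dots,y^P\geq0$ on $\mathbb Z$, with sum one at every position, such that $\kappa y^r\leq(1+\epsilon)^2\gamma/P$ on the support of $y^r$.
\end{lemma}

\begin{IEEEproof}
Cut $\mathbb Z$ into blocks of a length $b$ to be chosen, and define the even kernel
$$
\bar\kappa(j)=\max_{z\in\text{block }0}\ \frac1b\sum_{z'\in\text{block }j}\kappa(z-z').
$$
Let $R=\lceil4/\epsilon\rceil$. It suffices to find $b$, $m$ and a probability vector $y$ on $\{0,\dots,m-1\}$ such that $P=m+\lceil w/b\rceil$ is bounded in terms of $\epsilon$ and $M$, and
\begin{equation}\label{goal}
Pb\leq(1+\epsilon)RW,\qquad\langle y,\bar\kappa y\rangle\leq\frac{(1+\epsilon)\gamma}{RW}.
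\end{equation}
Indeed, we may take $y$ to minimize the quadratic form, so that $\bar\kappa y=\langle y,\bar\kappa y\rangle$ on its support. Pad $y$ with zeros, extend it with period $P$, and let $y^r$ equal $y(j-r)$ on block $j$. Different periods do not interact. So on the support of $y^r$ we have $\kappa y^r\leq b\langle y,\bar\kappa y\rangle\leq(1+\epsilon)^2\gamma/P$.

By Lemma \ref{gas}(a) there is a probability vector $x$ on $\{0,\dots,RW-1\}$ with $\langle x,\kappa x\rangle\leq\gamma/(RW)$. Fix an integer $T\geq\max(3R^2,6MR/\epsilon)$. If $W<T^{2T}$, take $b=1$ and $y=x$.

Otherwise let $T^k\leq W<T^{k+1}$. Since $\kappa$ is monotone, one of the $T$ scales $s=T^{k-1},T^{k-3},\dots,T^{k-2T+1}$ satisfies $\kappa(s/T)-\kappa(sT)\leq\kappa(0)/T$. Cut the domain of $x$ into $m=\lceil W/s\rceil$ cells of length $Rs$, and let $y(j)$ be the mass of cell $j$. Take $b=(R+1)s$, so that blocks are slightly longer than cells. We claim that for $z$ in cell $j$ and $z'$ in cell $j'$,
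$$
\bar\kappa(j-j')\leq\kappa(z-z')+3\kappa(0)/T .
$$
Put $i=|j-j'|$, so that $|z-z'|<(i+1)Rs$. If $i>2R$, the two blocks are more than $(i-1)b\geq(i+1)Rs$ apart, and monotonicity gives the claim. If $i\leq2R$, then $\kappa(z-z')\geq\kappa(sT)$, while $\bar\kappa\leq\kappa(s/T)+2\kappa(0)/T$ everywhere. This proves the claim.

It follows that $\langle y,\bar\kappa y\rangle\leq(\gamma+3MR/T)/(RW)$, which gives the second part of (\ref{goal}) because $\gamma>\frac12$. Also $Pb\leq(R+1)W+w+2b\leq(R+4)W$. This gives the first part, and the bound $P\leq(R+4)T^{2T}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{static}]
Let $c=(1-3\epsilon)2Q\lambda/\gamma$ with $\epsilon<\frac13$. At each position $z$ put a fraction $y^r(z)$ of the vertices in class $r$. Within a class the expected degrees are at most $(1+\epsilon)^2c\gamma/P\leq(1-\epsilon)2Q\lambda/P$. For $Q$ large in terms of $\epsilon$ and $M$, this is less than $2q\ln q$ with $q=\lfloor Q/P\rfloor-4$. Apply Lemma \ref{degree} to each class, with disjoint palettes.
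\end{IEEEproof}

\section{The Algorithmic Threshold}

\subsection{The Sweep}

We run the usual greedy algorithm \cite{GM} along the chain. The gain comes from the fact that a vertex has on average at most $c\kappa_+$ earlier neighbors.

\begin{IEEEproof}[Proof of Theorem \ref{alg}(a)]
Order the vertices by position, and by index within a position. Let $Q'=Q-3$. In a first pass each vertex takes the least of the colors $1,\dots,Q'$ that no earlier neighbor has. If there is none it stays blank. In a second pass each component of the graph on the blank vertices is colored with the three remaining colors. We use a fixed linear time rule that sees only the component and succeeds if it has at most one cycle.

When $v$ is processed, expose only its pairs with earlier \emph{colored} vertices. Given the past, the colors are available independently, with probabilities $e^{-\mu_i}$ where $\sum_i\mu_i\leq c\kappa_++O(1/N)$. By convexity $v$ stays blank with conditional probability at most
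$$
\exp\Bigl(-\sum_ie^{-\mu_i}\Bigr)\leq\exp\bigl(-Q'e^{-\sum_i\mu_i/Q'}\bigr)\leq\exp(-Q^{\epsilon/2})\leq\frac1{4c}.
$$
So whp each position has at most $N/(2c)$ blank vertices. Pairs of blank vertices have not been exposed. They form a random graph with independent edges and expected degrees at most $\frac12$. In it, the expected number of paths of length $k$ from a given vertex is at most $2^{-k}$. Hence the component of a vertex has mean size at most $2$. A component with two cycles contains a path with an extra edge from each end back to the path, and the expected number of these is $\sum_k2^{-k}O(k^2/N)\to0$. The second pass therefore succeeds whp.

It remains to check stability. The first pass outcome at $v$ depends only on the paths from $v$ that descend in the order. The expected number of these of length $k$ is at most $(nc)^k/k!$. Given $\delta>0$, choose $r$ so that on average at most a fraction $\delta$ of the vertices lie in blank components of size above $r$. Then choose $k$ so that on average at most a fraction $\delta$ are within distance $r$ of the start of a descending path of length $k$. This is possible by Cauchy-Schwarz, since balls of radius $r$ have sizes with bounded second moment. Any other vertex keeps its output whenever its ball of radius $r+k$ is unchanged. Now let $t\to0$ and then $\delta\to0$.
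\end{IEEEproof}

\subsection{No Order Beats the Sweep}

An algorithm might hope to do better by imitating the crystal, for example by filling well separated bands first. The next lemma is what rules this out. It says that a profile denser than the one produced by the sweep has a core on which its own field is everywhere large.

\begin{lemma}\label{core}
Let $\kappa$ be any window and $h>0$. If $x\geq0$ on $n$ consecutive positions has $|x|>h(n+w)/\kappa_+$, then there is a nonempty set $S$ of these positions such that
$$
\sum_{y\in S}\kappa(z-y)x(y)>h\qquad\text{for all }z\in S .
$$
\end{lemma}

\begin{IEEEproof}
Let $k=\kappa/\kappa(0)$, and let $r$ be a random integer with ${\bf P}(r\geq j)=k(j)$ for $j\geq0$. For a finite set $U\subset\mathbb Z$ consider the following process. Select the leftmost remaining point $y$, draw a fresh copy of $r$, and delete the points in $[y,y+r]$. Let $u(y)\geq0$ be the probability that $y$ is selected, and let $V(U)=\sum_yu(y)$. Each point is deleted by exactly one selected point, so
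$$
\sum_{y'\in U,\ y'\leq y}k(y-y')u(y')=1\qquad(y\in U).
$$
Write this triangular system as $\mathsf Lu={\bf 1}$, so that $V(U)={\bf 1}^{\top}\mathsf L^{-1}{\bf 1}$. The same process run from the right has selection probabilities $v\geq0$ with $\mathsf L^\top v={\bf 1}$, and hence the same total. Note that $u(y)$ depends only on the part of $U$ to the left of $y$, and $v(y)$ only on the part to its right. If $U$ is split into a left part $A$ and a right part $C$, block inversion of $\mathsf L$ gives
\begin{equation}\label{block}
V(U)=\sum_{y\in A}u(y)+\sum_{y'\in C}v(y')-\sum_{y\in A,\ y'\in C}u(y)\,k(y'-y)\,v(y').
\end{equation}

We claim that for every $z\in U$,
\begin{equation}\label{exchange}
V(U)\geq1+\E\,V\bigl(U\setminus[z-r,z+r]\bigr).
\end{equation}
Let $A$ and $C$ be the parts of $U$ strictly to the left and right of $z$. Below, $y$ runs over $A$ and $y'$ over $C$. Put
$$
a=\sum_yu(y)k(z-y),\qquad b=\sum_{y'}v(y')k(y'-z),\qquad \sigma=\sum_yu(y)+\sum_{y'}v(y').
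$$
Since $u(z)=1-a$, formula (\ref{block}) for the parts $A\cup\{z\}$ and $C$ reads
$$
V(U)=\sigma+(1-a)(1-b)-\sum_{y,y'}u(y)v(y')k(y'-y).
$$
Deleting $[z-r,z+r]$ changes neither $u$ on what remains of $A$ nor $v$ on what remains of $C$. Let $j_-\leq j_+$ be the two distances $z-y$ and $y'-z$. Both $y$ and $y'$ survive with probability $1-k(j_-)$, so (\ref{block}) gives
$$
\E\,V\bigl(U\setminus[z-r,z+r]\bigr)=\sigma-a-b-\sum_{y,y'}u(y)v(y')k(y'-y)\bigl(1-k(j_-)\bigr).
$$
The left side of (\ref{exchange}) minus its right side is therefore
$$
ab-\sum_{y,y'}u(y)v(y')k(y'-y)k(j_-)=\sum_{y,y'}u(y)v(y')\,k(j_-)\bigl(k(j_+)-k(j_-+j_+)\bigr).
$$
This is nonnegative because $k$ is nonincreasing, which proves (\ref{exchange}).

Suppose now that there is no set $S$ as in the statement. We show by induction on $|U|$ that $x(U):=\sum_{y\in U}x(y)\leq hV(U)/\kappa(0)$. A nonempty $U$ contains a point $z$ with $\sum_{y\in U}\kappa(z-y)x(y)\leq h$. Then
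$$
x(U)=\E\,x\bigl(U\cap[z-r,z+r]\bigr)+\E\,x\bigl(U\setminus[z-r,z+r]\bigr)
\leq\frac h{\kappa(0)}\Bigl(1+\E\,V\bigl(U\setminus[z-r,z+r]\bigr)\Bigr),
$$
and (\ref{exchange}) completes the induction. On the whole interval the process advances by independent steps $r+1$, of mean $\kappa_+/\kappa(0)$, which add up to at most $n+w$. Wald's identity gives $V\leq(n+w)\kappa(0)/\kappa_+$. So $|x|\leq h(n+w)/\kappa_+$, contrary to the assumption.
\end{IEEEproof}

\subsection{An Overlap Gap on the Core}

We now apply the overlap gap method \cite{GS} on the core. The forbidden structure is adapted from Wein \cite{Wein}, and the correlation inequality along the path is that of Huang and Sellke \cite{HS}.

\begin{IEEEproof}[Proof of Theorem \ref{alg}(b)]
We measure sizes in units of $\nu=NW/Q$. The constants
$$
R=\Bigl\lceil\frac{16}\epsilon\Bigr\rceil,\quad \eta=\frac\epsilon{56M},\quad C_0=8(R+1),\quad K=\Bigl\lceil\frac{8C_0}{\epsilon\eta}\Bigr\rceil,\quad C_1=C_0+2\eta K
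$$
depend only on $\epsilon$ and $M$, and $Q$ is large in terms of them. Note that $c\geq Q\lambda$.

\emph{1) Sizes of independent sets.} An interval of $RW$ positions has $RQ\nu$ vertices. By Lemma \ref{gas}, a given set of $s$ of them is independent with probability at most
\begin{equation}\label{indep}
\exp\Bigl(-\frac{c\,s^2}{4(R+1)Q\nu}+o(N)\Bigr).
\end{equation}
For $s=\lceil C_0\nu\rceil$ this is at most $Q^{-2s}e^{o(N)}$, and there are at most $Q^s$ such sets. So whp all independent sets in such intervals have size at most $C_0\nu$.

Suppose the algorithm succeeds. Disjoint intervals of length $RW$ cover at least half of the chain, so in one of them at most a fraction $\epsilon/5$ of the vertices is blank. Some color has at least $(1-\epsilon/5)R\nu$ vertices there. If $c\geq7Q\lambda$ this is whp impossible. Indeed, for $s=\lceil4R\nu/5\rceil$ there are at most $(4Q)^s$ sets, and (\ref{indep}) is at most $Q^{-7s/6}e^{o(N)}$. So we may assume $c\leq7Q\lambda$, which gives
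\begin{equation}\label{pmax}
c\,\kappa(0)/N\leq7M\lambda/\nu .
\end{equation}

\emph{2) The core.} Let $\rho$ be the profile of that color on that interval. Since $(1+\epsilon)(1-\epsilon/5)R>(1+\epsilon/2)(R+1)$, Lemma \ref{core} applies to $x=c\rho$ with $h=(1+\epsilon/2)\lambda$ and yields a set $S$. Call a set $X$ of vertices with positions in $S$ \emph{heavy} if
$$
\frac cN\sum_{v\in X}\kappa(z-z_v)\geq(1+\epsilon/2)\lambda\qquad\text{for all }z\in S .
$$
The vertices of our color over $S$ form a heavy independent set. By (\ref{pmax}), heavy sets have size at least $\nu/(7M)\geq8\eta\nu$.

Assume that the success probability does not tend to zero. The number of choices for the color and for $S$ does not depend on $N$. So along a subsequence we can fix them, and $p>0$, such that the set $X(G,\omega)$ of vertices of that color over $S$ is heavy and independent with probability at least $p$.

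\emph{3) A path of instances.} Call $(G,G^t)$ \emph{good} if both graphs yield heavy independent sets, and these differ in at most $\eta\nu$ vertices. The two graphs can be generated by independent resamplings of a common parent. So by Jensen's inequality both yield heavy independent sets with probability at least $p^2$. By stability we can fix $t>0$ such that the pair is good with probability at least $p^2/2$ for large $N$.

Choose $T_0$ with $(1-t)^{T_0}\leq\frac12$, and let $T=2KT_0$. Let $G_0,\dots,G_T$ be the stationary reversible Markov chain of successive resamplings, and let $X_j=X(G_j,\omega)$. For fixed $\omega$ the operator $\mathsf Pf(G)=\E[{\bf 1}_{\rm good}f(G^t)\mid G]$ is self-adjoint on $L^2$ of the law of $G$. All $T$ steps are good with probability $\langle1,\mathsf P^T1\rangle$. Since $T$ is even, the spectral theorem and Jensen's inequality bound this below by $\langle1,\mathsf P1\rangle^T$. Averaging over $\omega$, all steps are good with probability at least $(p^2/2)^T$, which does not depend on $N$. We show that this probability in fact tends to zero.

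\emph{4) The sets must move.} Let $U$ be a union of some of $X_0,\dots,X_j$, with $|U|\leq C_1\nu$. Given $\omega$ and $G_0,\dots,G_j$, the pairs of $G_{j+T_0}$ are independent, and each is an edge with probability at least $p_{uv}/2$. As in (\ref{indep}), the probability that $U$ contains an independent set of $G_{j+T_0}$ of size at least $\eta\nu$ is at most
$$
2^{C_1\nu}\exp\Bigl(-\frac{\lambda\eta^2\nu}{8(R+1)}+o(N)\Bigr)\to0 .
$$
There are boundedly many choices of $j$ and of the union, so whp this never happens.

Suppose that this event and the size bound of step 1 hold, and that all steps are good. Put $j_0=0$ and $Y_0=U_0=X_0$. For $k=1,\dots,K$, let $j_k$ be the first index after $j_{k-1}$ with $|X_{j_k}\setminus U_{k-1}|\geq\eta\nu$, and put
$$
Y_k=X_{j_k},\qquad D_k=Y_k\setminus U_{k-1},\qquad U_k=U_{k-1}\cup Y_k .
$$
Inductively $|U_{k-1}|\leq C_1\nu$. Heavy sets have size at least $8\eta\nu$, so $j_k$ exists and $j_k\leq j_{k-1}+T_0$. Each step changes at most $\eta\nu$ vertices, so $|D_k|\leq2\eta\nu$. We have obtained heavy sets $Y_0,\dots,Y_K$, with $Y_k$ independent in $G_{j_k}$, such that
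\begin{equation}\label{forbidden}
|Y_0|\leq C_0\nu,\qquad\eta\nu\leq|D_k|\leq2\eta\nu\quad(1\leq k\leq K).
\end{equation}

\emph{5) Such sets do not exist.} Fix indices $j_k$ and heavy sets satisfying (\ref{forbidden}). By heaviness and (\ref{pmax}), every $u\in D_k$ has
$$
\sum_{v\in Y_k\setminus D_k}p_{uv}\geq(1+\epsilon/2)\lambda-14M\eta\lambda=(1+\epsilon/4)\lambda .
$$
The pairs between $D_k$ and $Y_k\setminus D_k$ lie inside $U_k$ but not inside $U_{k-1}$. They are therefore distinct for distinct $k$, and distinct pairs evolve independently. So the probability that every $Y_k$ is independent in $G_{j_k}$ is at most $\prod_kQ^{-(1+\epsilon/4)|D_k|}$.

There are at most $Q^{C_0\nu}$ choices for $Y_0$. For each $k$ there are at most $(eRQ/\eta)^{|D_k|}$ choices for $D_k$ of a given size, and at most $2^{C_1\nu}$ for $Y_k\setminus D_k$. The indices and sizes contribute a factor polynomial in $N$. The expected number of such families is thus at most
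$$
\exp\Bigl(\nu\Bigl[C_0\lambda-\frac{K\epsilon\eta}4\lambda+KC_1\ln2+2K\eta\ln\frac{eR}\eta\Bigr]+o(N)\Bigr).
$$
The bracket is at most $-C_0\lambda$ plus a constant depending on $\epsilon$ and $M$, so it is negative for large $Q$. Hence whp not all steps are good, which contradicts step 3.
\end{IEEEproof}

\section{Discussion}

The explanation of threshold saturation offered in \cite{HMU} rests on the theorem of Lebowitz and Penrose \cite{LP}, by which a long range Kac interaction produces the Maxwell construction of the homogeneous model. That theorem covers attractive interactions, as in the Curie-Weiss chain, and positive definite ones. Gates and Penrose \cite{GP} showed that its conclusion can fail for other repulsive interactions. Equal colors repel, and the flat window is not positive definite. Equations that treat all colors alike at every position cannot detect the resulting crystal, in which different positions prefer different colors.

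Theorems \ref{static} and \ref{alg} show that, to leading order, the crystal extends the colorable phase but is of no use to stable algorithms. Some assumption on the window is needed for the second statement: a kernel supported on odd distances gives a bipartite graph, which is easy to color at any degree.

Several questions remain open. The example with $Q=20$ shows that the static threshold moves at moderate $Q$, but we do not know the least $Q$ for which it does, or what happens for $Q=3$. Our barrier applies to stable algorithms only, and we have not analyzed the survey propagation threshold of the crystalline phase. It would also be interesting to locate the algorithmic threshold to the precision of Theorem \ref{flat}, where the shape of the window may reappear.

\end{document}
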